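# STOCHASTIC GAMES WITH TIME LAGS: A DICHOTOMY FOR THE LIMIT VALUE

Claude

*Autonomous unpublished manuscript*

*Introduction.*—Let $\Gamma$ be a two-person zero-sum stochastic game in the sense of Shapley,[1] with finitely many positions, a known starting position, and the same finite sets of choices at every position. We take all stop probabilities equal to $s\in(0,1)$, so that $s$ acts as an interest rate, and put $\beta=1-s$. If $a_t$ is the payment to the first player at step $t$, his payoff is the expectation of $\sum_t s\beta^{t-1}a_t$. We call $\Gamma$ *rational* if its payments and transition probabilities are rational.

Shapley's players are informed without delay. We allow four time lags $d_1,d_2,m_1,m_2$, which are non-negative integers. At step $t$, player $\nu$ knows his own earlier choices, the positions of the steps up to $t-d_\nu$, and his opponent's choices at the steps up to $t-1-m_\nu$. Payments are not announced. The truncations of this game are finite games with perfect recall, and the neglected tail is uniformly small. Hence it has a value $v(s)$.

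Without lags, $v(s)$ has a limit as $s\to0$, and for a rational game the limit is algebraic.[2] We shall show that the lags which preserve this are exactly those satisfying

$$\text{(A)}\quad d_1=d_2=0,\qquad\text{or}\qquad\text{(B)}\quad m_1=m_2=0\ \text{ and }\ |d_1-d_2|\le1 .$$

For every other choice of the four lags, the lower and upper limits of $v(s)$ in rational games are precisely the lower and upper limits of bounded computable sequences of rational numbers. The limit may then fail to exist, or may exist and be non-computable. This happens if one player receives all his news one step late. It also happens if every choice is seen at once but one player sees the position two steps after the other. At a fixed interest rate, the same conditions separate the lags for which the sign of the value is decidable from those for which it is not.

Games with lags were studied by Scarf and Shapley.[3] Levy[4] treated the long run when only the choices are delayed, and Fränzle, Kröger, Winter and Zimmermann[5] considered randomized control under delay. Ziliotto[6] found the first finite game with signals and no limit value; see also ref. 7. Madani, Hanks and Condon[8] proved undecidability for a single player who cannot see the position. In the examples of refs. 6–8 the position may stay hidden for arbitrarily long. Here everything becomes known to both players within a bounded time. What persists is the *probability* of a player's latest choice, and his opponent can force him to compute with it.

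*Lags That Can Be Removed.*—The positive half of the dichotomy is an enlargement of the set of positions, of the kind familiar from control with one-step delayed sharing of information.[9]

THEOREM 1. *Suppose that* (A) *or* (B) *holds. From* $\Gamma$ *one can construct a finite stochastic game without lags, rational if* $\Gamma$ *is, whose value is* $v(s)$ *for every* $s$. *Hence* $\lim_{s\to0}v(s)$ *exists. If* $\Gamma$ *is rational, the limit is algebraic, and for rational* $s$ *one can decide whether* $v(s)\ge0$.

*Proof:* Under (A), Shapley's optimal stationary strategies are available to both players, since they use only the current position.

Under (B), we may assume $d_1\ge d_2$ and $d_1\ge1$. Let $k_t$ be the position at step $t$. Define the *record* at step $t$ to be $k_{t-d_1}$ together with all choices made since. For $t\le d_1$, use the starting position and all choices so far. Both players know the record.

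No choice before step $t$ can depend on a position later than $k_{t-1-d_2}$, and $t-1-d_2\le t-d_1$. Therefore, given the commonly known history, the law of the positions after $k_{t-d_1}$ is determined by the record, whatever the strategies. The only further information is the second player's knowledge of $k_{t-d_2}$, when $d_2=d_1-1$.

Take the records as new positions. When $d_2=d_1-1$, let the second player choose a rule assigning a choice to each value of $k_{t-d_2}$. Use the conditional expected payment and the conditional law of the next record. The optimal stationary strategies of this finite game can be played in $\Gamma$. They guarantee the same amounts there, because any behavior of the opponent at a step is a mixture of choices in the new game.

The remaining assertions follow from ref. 2, Shapley's equation, and Tarski's elimination of quantifiers.

*The Remaining Lags.*—Our main result is the following.

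THEOREM 2. *Fix lags satisfying neither* (A) *nor* (B). *From a program for a sequence of rationals* $r_n$ *with* $|r_n|\le1/4$, *one can construct a rational game with these lags such that*

$$\liminf_{s\to0}v(s)=\liminf_{n\to\infty}r_n,\qquad \limsup_{s\to0}v(s)=\limsup_{n\to\infty}r_n .\tag{1}$$

*Conversely, every rational game satisfies* (1) *for some bounded computable sequence of rationals.*

The bound $1/4$ can be changed by rescaling the payments.

The converse is easy. By solving a long enough truncation we can compute a rational $r_n$ within $1/n$ of $v(1/n)$. For $s'\le s$, each weight $s'(1-s')^{t-1}$ is at least $s'/s$ times the corresponding weight for $s$. Hence $|v(s)-v(s')|\le2M(1-s'/s)$, where $M$ bounds the payments, and (1) follows.

The construction occupies the next four sections. We first describe a kind of game that all these lags can imitate. Within it we obtain prizes of order $\pm1/\log(1/s)$. These serve to store the counters of a machine in the probabilities of a mixed strategy. Finally we choose the machine.

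*Reduction to a Network of Audits.*—A *network* has finitely many *stations*, each with a constant payment per step in $[-1,1]$. On entering a station the players are told all that has happened. Two positive integers $\tau_0,P$ are given, and $\tau_t=\tau_0+tP$. There are three kinds of station.

An *absorbing* station is never left.

At a *matrix* station, the first player chooses a row and the second simultaneously chooses a column of a $2\times2$ array of stations. After $\tau_0$ steps the play moves to the station selected.

An *audit* is played by a *holder* and an *auditor*; either player may have either role. It has a finite set of *tokens* and a finite directed graph with a starting vertex $\sigma_1$. Each vertex carries a finite non-empty set of *tests*. The rules are as follows.

- The holder chooses tokens $h_0,h_1,h_2,\ldots$.
- In round $t=1,2,\ldots$ the auditor makes a move $c_t$. He either names a successor $\sigma_{t+1}$ of $\sigma_t$, or *calls* one of the tests at $\sigma_t$.
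- When choosing $h_t$ the holder knows $c_1,\ldots,c_{t-1}$. When choosing $c_t$ the auditor knows $h_0,\ldots,h_{t-2}$.
- A call in round $t$ ends the audit, after $\tau_t$ steps in all. A fair coin selects the *old* token $h_{t-1}$ or the *new* token $h_t$. For each side of the coin and each token, the test prescribes a lottery for the next station.
- If there is no call, the audit lasts forever.

LEMMA 1. *For lags satisfying neither* (A) *nor* (B) *there are* $\tau_0,P$ *such that every network can be converted into a finite game with these lags and the same value for all* $s$. *The conversion is effective and preserves rationality.*

*Proof:* We first provide the players with *moves*, from any prescribed finite set, such that player $\nu$ learns of each opposing move exactly $D_\nu$ steps after it is made, where

$$D_1,D_2\ge1,\qquad D_1+D_2\ge3 .$$

An *ordinary* move is a choice that is copied into the next position. Player $\nu$ learns of it after $1+\min(d_\nu,m_\nu)$ steps. Number the players so that $d_1\ge d_2$. Then $d_1\ge1$, since (A) fails. Cases 2 and 3 below use two standard devices of cryptography, the one-time key and the commitment.[10]

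*Case 1: some player has* $d_\nu\ge1$ *and* $m_\nu\ge1$. Ordinary moves suffice.

In the other cases $m_1=0$ and $\min(d_2,m_2)=0$.

*Case 2:* $d_1\ge d_2+2$. The first player's moves are ordinary, so $D_2=1$. Identify the second player's moves with the elements of a cyclic group. For a move due at step $t$, chance puts an independent uniform *key* into the position of step $t-d_2$, and the positions retain it until it is used. The move is the sum of the player's choice and the key.

The second player sees the key at step $t$, and the first sees it at step $t+d_1-d_2$. If the second player selects a move and then subtracts the key, his choice is uniform and reveals nothing until the key arrives. The keys tell him nothing about the first player. Thus we have moves with $D_1=d_1-d_2\ge2$.

*Case 3:* $d_1\le d_2+1$. Since (B) fails, $m_2\ge1$. Hence $d_2=0$ and $d_1=1$. The second player's moves are ordinary, so $D_1=1$.

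To make a move $h$ at step $t$, the first player chooses $h$ and a bit $z$. The next position contains a table with one bit for each possible move. The entry at $h$ is $z$, the other entries are independent fair bits, and $h$ itself is not recorded. At step $t+1$, before he can see the table, the player must name a move and its entry. If the entry is right, the named move is recorded and takes effect. If it is wrong, the play is absorbed with payment $-3$.

If he takes $z$ at random and names $(h,z)$, the table is independent of $h$. The second player then learns nothing about $h$ before step $t+2$. Naming anything else fails with probability at least $1/2$, so that the continuation is worth at most $\frac12(-3)+\frac12(1)=-1$. Honest play always yields at least $-1$. So he gains nothing by dishonesty, and we have moves with $D_2=2$.

Now let every station open with $d_1+1$ steps at which choices have no effect. By their end, both players know the station and the time at which it was entered. Number the following steps $0,1,2,\ldots$. At a matrix station the choices are made at step $0$, and the station is left after step $1$.

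In an audit, let $D$ and $D'$ be the delays with which the auditor and the holder, respectively, learn of opposing moves. Put $P=D+D'-2\ge1$. Schedule $h_t$ at step $tP$, and $c_t$ at step

$$(t-1)P+D-1=tP+1-D' .$$

Then $c_t$ is chosen one step before $h_{t-1}$ becomes known, and after $h_{t-2}$ has become known. Likewise $h_t$ is chosen one step before $c_t$ becomes known, and after $c_{t-1}$ has. These are the rules of the audit. After a call in round $t$, the station is left after step $tP+1$. Thus $\tau_0=d_1+3$.

The position need only hold the station, a finite clock, the vertex, and boundedly many recent moves, keys and tables. An unavailable move is replaced by a fixed available one. Each player can now carry out his network strategy station by station, with the same guarantee. This proves the lemma.

Assign a provisional *worth* $b^S$ to each station $S$. Consider one visit to a station with payment $a$, in which leaving for $S'$ after $\tau$ steps yields

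$$(1-\beta^{\tau})\,a+\beta^{\tau}b^{S'} .\tag{2}$$

The values of these visits depend monotonically on $b$, and define a contraction of modulus $\beta$ in the maximum norm. By Shapley's argument, the values of the network form its fixed point.

Suppose that the first player is the holder of an audit, and let $x(t)$ be the law of $h_t$. The expectation of (2) after a call in round $t$ depends only on $x(t-1)$ and $x(t)$. We use this in two ways.

*Lower bounds.* The holder may assign a law $x(t)$ to each path $\sigma_1,\ldots,\sigma_t$ and draw every token afresh. The auditor has seen neither token concerned in a call. So these laws give the conditional expected payoff of every call.

*Upper bounds.* Given any strategy of the holder and any path, let $x(t)$ be the law of $h_t$ when the auditor follows that path. A call in round $t$ comes too late to alter $x(t-1)$ or $x(t)$. So the auditor can obtain the payoff of any test along the path. Since the visit has a value, such replies bound it from above.

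*Small Prizes.*—Put

$$L=\log(1/s),\qquad\theta=1/L,\qquad\eta=\sqrt s .$$

We write $y\asymp z$ if, for small $s$, the ratio $y/z$ lies between two positive constants depending only on the lags. Let $G_1$ and $B_1$ be absorbing stations with payments $1$ and $-1$. The *mirror image* of a construction interchanges the players and reverses the signs of all payments.

LEMMA 2. *Let $H$ be a station held at a fixed worth* $u$, *with* $|u|\le1/2$. *There are stations* $G_z,B_z$, *for* $z=1,\theta,\eta$, *whose rules do not depend on* $u$ *or* $s$ *and whose values are* $u+g_z$ *and* $u-\ell_z$, *where*

$$g_z\asymp z,\qquad\ell_z\asymp z,\qquad\text{uniformly in }u .$$

*Proof:* We have $g_1=1-u$ and $\ell_1=1+u$.

For the others we need an audit, which we call a *ladder*, attached to an exit station of worth $b$, $|b|\le3/5$. The first player is holder and the payment is $1$. There is one vertex, with a loop and one test. There are two tokens, "one" and "blank." An old "one" leads to $G_1$ with probability $1/8$, and a new "one" leads to $B_1$. In every other event the play goes to the exit.

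Let $x_t$ be the probability that $h_t$ is "one." A call in round $t$ yields $b$ plus

$$(1-\beta^{\tau_t})(1-b)+\beta^{\tau_t}\,\frac{1+b}{2}\,(\rho x_{t-1}-x_t),\qquad\rho=\frac{1-b}{8(1+b)}\in\Big[\frac1{32},\frac12\Big].\tag{3}$$

If $x_t=64^{-t}$, then $\rho x_{t-1}-x_t\ge64^{-t}$, so (3) is at least $\frac15\max(1-\beta^{t},64^{-t})$. For $t\le L/10$ we have $64^{-t}\ge\sqrt s$. For $t>L/10$ and small $s$ we have $1-\beta^t\ge sL/20$. Never calling yields $1$. Hence the ladder is worth at least $b+sL/100$.

Conversely, let $T=\lceil2L\rceil$. If $\rho x_{t-1}>x_t$ for all $t\le T$, then $x_T\le2^{-T}\le s$. So in every case there is a $t\le T+1$ with $\rho x_{t-1}-x_t\le s$. For this $t$, (3) is at most $2s\tau_{T+1}+s$. The value of the ladder therefore exceeds $b$ by an amount $\asymp sL$. The value of its mirror image falls short of $b$ by such an amount.

Now let $U$ be the matrix station with payment $1$ and array

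$$\begin{pmatrix}G_1&R\\H&U\end{pmatrix}.$$

For $U=G_\eta$ take $R=H$. For $U=G_\theta$ let $R$ be a mirrored ladder whose exit is $U$.

Give $U$ the provisional worth $b=u+y$, with $y>0$ small. Then $R$ is worth $b-w$, where $w=y$ in the first case and $w\asymp sL$ in the second. Solving the $2\times2$ game, we find that a visit to $U$ is worth $b$ plus

$$(1-\beta^{\tau_0})(1-b)-\beta^{\tau_0}\frac{wy}{1-b+w+y}.$$

The first term is $\asymp s$. The expression is therefore positive when $wy$ is a small enough multiple of $s$, and negative when $wy$ is a large enough multiple. The worth of a visit is a monotone contraction in $b$, so its fixed point lies between these two choices. This gives $g_\eta\asymp\sqrt s$ and $g_\theta\asymp1/L$. The stations $B_\eta$ and $B_\theta$ are the mirror images, and the lemma is proved.

Fix an integer $C\ge3$, depending only on the lags, such that for small $s$ and all $|u|\le1/2$,

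$$C^{-1}\,z/z'\le g_z/\ell_{z'}\le C\,z/z'\qquad(z,z'=1,\theta,\eta).\tag{4}$$

Define

$$N=\log_CL,\qquad\psi(u)=\frac12+\frac13\log_C\frac{1+u}{1-u}.$$

Then $\theta=C^{-N}$. The function $\psi$ is continuous and strictly increasing, with values in $[1/6,5/6]$.

*Auditing a Machine.*—By a *machine* we mean a finite deterministic program that never halts and acts on counters which start at zero.[11] An instruction either adds one to a counter, or branches on a counter and subtracts one if the counter is positive. Each branch names the next instruction. Some instructions are *marked*. Let $f(T)$ be the fraction of marked instructions among the first $T$ executed.

We turn a machine into an audit $H$, with the first player as holder and payment $1$. The auditor recites a computation, and the holder's probabilities keep the evidence of any false branch. This way of checking a machine is adapted from undecidability proofs for weighted automata.[12]

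The graph has a starting vertex, followed by a *set-up* vertex. It has one *branch vertex* for each addition, and two for each branching instruction (a zero branch and a subtraction). These are marked if their instruction is. The set-up vertex leads to the branch vertices of the first instruction. Each branch vertex leads to those of the next instruction, and also to a *final* vertex with no successor. A path is *true* if its branches are those that the machine takes.

The tokens are a blank, a *debt* token $0$, two tokens $c^+,c^-$ for each counter $c$, and three tokens called *late*, *early* and *gauge*. The letter $\alpha$ will denote a token other than blank and debt.

Each $\alpha$ has a *tally*, initially zero, which changes by $\Delta_\alpha(\sigma)$ at vertex $\sigma$. The set-up vertex adds $1$ to the tallies of all $c^\pm$ and of late, and adds $-1$ to that of early. An addition to $c$ adds $1$ for $c^+$ and $-1$ for $c^-$, and a subtraction does the reverse. There are no other changes. Write $n_\alpha(t)$ for the tally after $t$ vertices.

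Each vertex $\sigma$ *accepts* a set $A(\sigma)$ of tokens:

- late is accepted at every vertex except the start;
- $c^-$ is accepted at the zero branches of $c$;
- $c^+$ is accepted at the subtractions from $c$;
- early and gauge are accepted at the final vertex.

After set-up, the tallies of $c^\pm$ on a true path are $1\pm c$, where $c$ is the content of the counter. Hence on a true path every accepted counter token has tally at least $1$. On any other path, the counter token accepted at the first false branch has tally at most $0$.

At each vertex there is one test for each $\alpha$ and one for the debt. Every outcome not listed below returns the play to $H$.

*Test for* $\alpha$. An old token $\alpha$ leads to $G_z$ with probability $\kappa_\alpha$. A new token $\alpha$ leads to $B_{z'}$. Here $(z,z')=(\eta,1)$ at the start. Elsewhere $(z,z')$ is $(\theta,1)$, $(1,1)$ or $(1,\theta)$, according as $\Delta_\alpha$ is $1$, $0$ or $-1$. We take $\kappa_\alpha=1$ for the counter tokens and late, and $\kappa_\alpha=C^{-12}$ for early. For gauge we take $1$ at marked vertices and $C^{-6}$ at all others.

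*Test for the debt.* An old token $0$ leads to $B_z$ with probability $C^{-3}$, where $z=\eta$ at the start and $z=1$ elsewhere. A new token in $A(\sigma)$ leads to $G_1$. So does a new token $0$, unless $\sigma$ is final.

At the start, the condition on the old token is regarded as met in every test. Accordingly we put $x_\alpha(0)=x_0(0)=1$ in the formulas below.

The network consists of $H$ and the stations of Lemma 2, and it starts at $H$. Let $v(s)$ be its value.

LEMMA 3. *Fix a machine,* $\epsilon>0$ *and* $|u|\le1/2$. *The following hold for all sufficiently small* $s$.

(a) *If* $f(T)\ge\psi(u)+\epsilon$ *for all* $T$ *with* $N/11\le T\le N$, *then* $v(s)\ge u$.

(b) *If* $f(T)\le\psi(u)-\epsilon$ *for* $T=\lfloor N/6\rfloor$, *then* $v(s)\le u$.

*Proof:* Let $\Phi(u)$ be the value of one visit to $H$ when a return to $H$ is worth $u$ and the other stations have the resulting values. Then $\Phi$ is a monotone contraction with fixed point $v(s)$. It suffices to prove $\Phi(u)\ge u$ in (a) and $\Phi(u)\le u$ in (b).

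After a call in round $t$, the expected worth of the next station exceeds $u$ by

$$\tfrac12\ell_{z'}\,\big[\mu_\alpha x_\alpha(t-1)-x_\alpha(t)\big],\qquad\mu_\alpha=\kappa_\alpha g_z/\ell_{z'},\tag{5}$$

in the test for $\alpha$, and by

$$\tfrac12g_1\Big[\delta_t\,x_0(t)+\sum_{\alpha\in A(\sigma_t)}x_\alpha(t)-\mu_0x_0(t-1)\Big],\qquad\mu_0=C^{-3}\ell_z/g_1,\tag{6}$$

in the test for the debt. Here $\delta_t=0$ if $\sigma_t$ is final, and $\delta_t=1$ otherwise.

Along a path, let $X_\alpha(t)$ and $X_0(t)$ be the products of the multipliers $\mu_\alpha$ and $\mu_0$ over the first $t$ vertices. The first multiplier is $\asymp\eta$, and the others lie between $C^{-13}\theta$ and $C/\theta$. Since $N\log L=o(L)$, we have

$$X_\alpha(t),\ X_0(t)=s^{1/2+o(1)}\qquad\text{uniformly for }1\le t\le\lceil N\rceil .\tag{7}$$

Put $R_\alpha(t)=X_\alpha(t)/X_0(t)$. By (4), at each vertex $\log_C(\mu_\alpha/\mu_0)$ is within $2$ of $\log_C\kappa_\alpha+3-N\Delta_\alpha$. Hence

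$$t-Nn_\alpha(t)\le\log_CR_\alpha(t)\le5t-Nn_\alpha(t)\qquad\text{for counter tokens and late,}\tag{8}$$

$$N-11t\le\log_CR_{\rm early}(t)\le N-7t\qquad(t\ge2).\tag{9}$$

For gauge, at every vertex but the start, $\mu_\alpha/\mu_0$ is exactly $\kappa_\alpha C^3(1-u)^2/(1+u)^2$. Its logarithm to base $C$ is $6(1-\psi(u))$ at a marked vertex and $-6\psi(u)$ at an unmarked one. So on a true path which reaches the final vertex in round $T$,

$$\log_CR_{\rm gauge}(T)=6T\big(f(T)-\psi(u)\big)+O(1).\tag{10}$$

(a) Let $t^*$ be the first round in which some accepted token has $R_\alpha\ge1$. By (8) for late, this occurs by round $\lceil N\rceil$ if the audit lasts so long. The holder uses the following laws.

- For $1\le t<t^*$, he takes $x_\alpha(t)=X_\alpha(t)$ and $x_0(t)=X_0(t)$.
- At $t^*$, he takes $x_\alpha=X_\alpha$ and $x_0=0$.
- Afterwards he plays only the blank.

The blank receives all remaining probability, which is possible by (7). These laws depend only on $\sigma_1,\ldots,\sigma_t$, as required.

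Every bracket (5) is non-negative. The bracket (6) is zero before $t^*$ at a non-final vertex. It is non-negative at $t^*$, by the definition of $t^*$, and zero afterwards.

It remains to show that $t^*\le T$ whenever the final vertex is reached in round $T$. If the path is not true, apply (8) to the counter token accepted at the first false branch. If $T\ge N$, apply (8) to late. If $T\le N/11$, apply (9). In the remaining case (10) is at least $6\epsilon N/11-O(1)$, which is positive.

Thus no call leads to an expected worth below $u$. The payment during the audit is $1$, so $\Phi(u)\ge u$.

(b) Take the true path which reaches the final vertex in round $T=\lfloor N/6\rfloor$. By (8), every accepted counter token, and late, has $\log_CR_\alpha\le-N/6$. By (9), $\log_CR_{\rm early}(T)\le7-N/6$. By (10), $\log_CR_{\rm gauge}(T)\le-\epsilon N+O(1)$. Hence

$$\Sigma=\sum_{t\le T}\ \sum_{\alpha\in A(\sigma_t)}R_\alpha(t)\longrightarrow0\qquad\text{as }s\to0 .$$

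Fix any strategy of the holder, and suppose that all brackets (5) and (6) along this path are at least $-s^{3/4}$. Put $\xi_\alpha=x_\alpha/X_\alpha$ and $\xi_0=x_0/X_0$; these equal $1$ at $t=0$. From (5) and (7),

$$\xi_\alpha(t)\le\xi_\alpha(t-1)+s^{1/5},$$

so that $\xi_\alpha(t)\le2$ for $t\le T$. Dividing the bracket (6) by $X_0(t)$ now gives

$$\delta_t\,\xi_0(t)\ge\xi_0(t-1)-2\sum_{\alpha\in A(\sigma_t)}R_\alpha(t)-s^{1/5}.$$

Add these inequalities over $t\le T$. Since $\delta_T=0$ and the other $\delta_t$ equal $1$, we get $0\ge1-2\Sigma-Ts^{1/5}$. This is false for small $s$.

So some bracket is below $-s^{3/4}$. The factor in front of it is at least $c\theta$, for a constant $c>0$. By calling that test, the auditor holds the payoff to at most

$$u+2s\tau_T-\beta^{\tau_T}c\,\theta s^{3/4}.$$

This is less than $u$ for small $s$, since $\tau_T=O(\log L)$. Hence $\Phi(u)\le u$, and the lemma is proved.

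*Choice of the Machine.*—We now make $f(T)$ follow a given sequence.

LEMMA 4. *Given a computable sequence of rationals* $\phi_n\in(0,1)$, *one can construct a machine with the following properties. Every limit point of* $f(T)$ *lies between* $\liminf\phi_n$ *and* $\limsup\phi_n$. *There are integers* $E_n\to\infty$ *such that* $f(T)-\phi_n\to0$ *uniformly for* $E_{n+1}/12\le T\le E_{n+1}$.

*Proof:* Write $\phi_n=p_n/w_n$ with the integers $w_n$ strictly increasing. Counter machines compute every computable function.[11] So there is an auxiliary machine which produces the pairs $(p_n,w_n-p_n)$ in succession, alternately in two reserved pairs of counters. It announces each pair when it is ready, and leaves it untouched until the next announcement.

Let the $n$th announcement come at its step $t_n$. By having it count its steps and idle before announcing, we may assume $t_{n+1}/t_n\to\infty$. Also $w_n\le t_n$, since a step adds at most one to one counter.

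Our machine runs the auxiliary one until the first announcement, and then works in cycles. While the $n$th pair is current, a cycle has three parts:

1. a marked loop, which transfers $p_n$ to a spare counter and back;
2. an unmarked loop, which does the same with $w_n-p_n$;
3. one unmarked step of the auxiliary machine.

The cycle has $4w_n+5$ steps, of which $4p_n+2$ are marked. The $n$th pair is current for $t_{n+1}-t_n$ cycles. Let $E_n$ be the time at which these begin. For $n\ge2$,

$$4w_{n-1}(t_n-t_{n-1})\le E_n\le(4w_n+5)t_n,\qquad E_{n+1}-E_n=(4w_n+5)(t_{n+1}-t_n).$$

So $E_{n+1}/E_n\to\infty$, and the cycle length $4w_n+5$ is $o(E_n)$. Therefore, uniformly for $E_n\le T\le E_{n+1}$,

$$Tf(T)=E_nf(E_n)+(T-E_n)\phi_n+o(T).$$

This gives the second assertion, and in particular $f(E_n)-\phi_{n-1}\to0$. The same formula then puts $f(T)$ within $o(1)$ of a weighted mean of $\phi_{n-1}$ and $\phi_n$. This gives the first assertion.

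*Proof of Theorem 2:* Compute rationals $\phi_n$ within $1/(10n)$ of $\psi(r_n)$. Take the machine of Lemma 4, form its network, and convert the network into a game by Lemma 1. Let $r_-$ and $r_+$ be the lower and upper limits of $r_n$.

As $s\to0$ we have $N\to\infty$. If $-1/2\le u<r_-$, then $f(T)\ge\psi(u)+\epsilon$ for some $\epsilon>0$ and all large $T$. Lemma 3(a) gives $v(s)\ge u$ for all small $s$. In the same way, Lemma 3(b) gives $v(s)\le u$ for all small $s$ if $r_+<u\le1/2$. So every limit point of $v(s)$ lies in $[r_-,r_+]$.

Now define $s_n$ by $N=E_{n+1}$. Along any subsequence on which $r_n\to r$, we have $f(T)\to\psi(r)$ uniformly for $N/12\le T\le N$. Applying Lemma 3(a) with $u$ just below $r$, and Lemma 3(b) with $u$ just above $r$, we obtain $v(s_n)\to r$. Taking $r=r_-$ and $r=r_+$ proves (1).

*A Fixed Interest Rate.*—A single audit is enough to defeat the last assertion of Theorem 1.

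THEOREM 3. *Fix lags satisfying neither* (A) *nor* (B), *and fix* $s\in(0,1)$. *No algorithm decides, for rational games with these lags, whether* $v(s)\ge0$.

*Proof:* A probabilistic automaton consists of an initial distribution $\pi$, a rational stochastic matrix $Q_\sigma$ for each letter $\sigma$, and a set $F$ of states. It is undecidable whether some word leads into $F$ with probability greater than $1/2$.[13]

Form an audit with payment $0$ and the first player as holder. Its tokens are the states. Its vertices are a start and the letters, and every letter succeeds every vertex. Using lotteries over $G_1$ and $B_1$, provide tests whose expected worths are one half of the following quantities:

- $x_q(1)-\pi_q$, at the start, for each state $q$;
- $x_q(t)-(x(t-1)Q_\sigma)_q$, at the letter $\sigma$, for each state $q$;
- $\frac12-\sum_{q\in F}x_q(t)$, at every vertex.

All tests of the first two kinds along a path are non-negative exactly when the $x(t)$, $t\ge1$, are the successive distributions of the automaton.

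If no word exceeds $1/2$, the holder uses these distributions and secures $0$. If some word does, then along its path the least of the tests is a negative continuous function of $(x(1),x(2),\ldots)$ on a compact set. Hence $v(s)<0$. Lemma 1 completes the proof.

*Examples and Applications.*—1. The minimal lags $(d_1,m_1,d_2,m_2)$ covered by Theorems 2 and 3 are $(1,1,0,0)$, $(2,0,0,0)$, $(1,0,0,1)$ and their mirror images. The classification is not monotone, since $(2,0,1,0)$ falls under Theorem 1. In items 2–4 the lags are any that satisfy neither (A) nor (B).

2. Taking $r_n=(-1)^n/4$ gives a rational game whose value oscillates between $-1/4$ and $1/4$. It has no uniform value in the sense of Mertens and Neyman,[14] for a uniform value would be the limit of $v(s)$.

3. The limit values of rational games are exactly the limits of convergent computable sequences of rationals. They include $\sum4^{-j-1}$, taken over the indices $j\ge1$ of the Turing machines that halt, and this number is not computable. The proof of the converse in Theorem 2 applies to any finite rational game with signals and perfect recall. Thus arbitrary signals produce no limit value that one step of delay does not already produce.

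4. Let $r_n$ be $1/4$ if a given Turing machine halts within $n$ steps, and $-1/4$ otherwise. We see that no algorithm approximates the limit value within $1/5$, even if the limit is promised to exist. A much smaller example already lacks the fractional power series of ref. 2: if $H$ is absorbing with payment $0$, the station $G_\theta$ has $v(s)\asymp1/\log(1/s)$.

5. The examples change very slowly, for the machine runs only about $\log\log(1/s)$ steps. We have not determined how rapidly the value of a game with lags can oscillate, nor have we treated the average payoffs of the truncated games.

---

[1] Shapley, L. S., "Stochastic games," *Proc. Nat. Acad. Sci.*, **39**, 1095–1100 (1953).

[2] Bewley, T., and Kohlberg, E., *Math. Oper. Res.*, **1**, 197–208 (1976).

[3] Scarf, H. E., and Shapley, L. S., *Contributions to the Theory of Games III*, Annals of Mathematics Studies No. 39, Princeton, 1957, pp. 213–229.

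[4] Levy, Y., "Stochastic games with information lag," *Games Econ. Behav.*, **74**, 243–256 (2012).

[5] Fränzle, M., Kröger, P., Winter, S., and Zimmermann, M., "On the existence of reactive strategies resilient to delay," arXiv:2305.19985.

[6] Ziliotto, B., *Ann. Probab.*, **44**, 1107–1133 (2016).

[7] Chatterjee, K., Lurie, D., Saona, R., and Ziliotto, B., "Approximating the uniform value in hidden stochastic games with Doeblin condition," arXiv:2602.06480 (2026).

[8] Madani, O., Hanks, S., and Condon, A., *Artificial Intelligence*, **147**, 5–34 (2003).

[9] Witsenhausen, H. S., *Proc. IEEE*, **59**, 1557–1566 (1971); Varaiya, P., and Walrand, J., *IEEE Trans. Automat. Control*, **23**, 443–445 (1978).

[10] Shannon, C. E., *Bell System Tech. J.*, **28**, 656–715 (1949); Rivest, R. L., "Unconditionally secure commitment and oblivious transfer schemes using private channels and a trusted initializer," manuscript (1999).

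[11] Minsky, M., *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[12] Krob, D., *Internat. J. Algebra Comput.*, **4**, 405–425 (1994); Almagor, S., Boker, U., and Kupferman, O., "What's decidable about weighted automata?," *Proc. ATVA* (2011).

[13] Paz, A., *Introduction to Probabilistic Automata*, Academic Press, 1971; Gimbert, H., and Oualhadj, Y., "Probabilistic automata on finite words: decidable and undecidable problems," *Proc. ICALP* (2010).

[14] Mertens, J.-F., and Neyman, A., *Internat. J. Game Theory*, **10**, 53–66 (1981).
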